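# A SHORT PROOF OF THE TERMINATION ESTIMATE FOR IMPLICIT FILTERING ON A NOISY QUADRATIC IN ONE VARIABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Implicit filtering runs a difference gradient method at a decreasing sequence of difference steps $h$. Gilmore, Kelley, Miller, and Williams studied it, with forward differences and no constraints, on the scalar function $Mx^2/2$ plus noise of size at most $h^2$. Under two conditions on the parameters, they proved that the inner iteration stops at $x=O(h/M)$ even if its line search fails. We give a short proof that regards the rejected step as a second difference quotient and uses one error estimate twice. The proof recovers their constants, removes their condition on the termination tolerance, and weakens their condition on the line search to a necessary one.

**Key words.** Implicit filtering, Armijo rule, line search failure

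**AMS(MOS) subject classifications.** 65K05, 65K10

## 1. Introduction.

In this paper we give a simpler proof of Proposition 1.1 of Gilmore, Kelley, Miller, and Williams [8]. That result bounds the error at termination of the inner iteration of implicit filtering for a one-dimensional model problem. We describe the algorithm, prove the bound, and compare the proof with earlier arguments. In § 2 we recover the explicit constants of [8] and treat the outer iteration.

Implicit filtering [7] is intended for objective functions in which noise hides a simple trend. It combines the gradient projection method [5] with difference gradients, and it limits the number of reductions in the Armijo line search [1]. The result of [8] concerns forward differences in one unconstrained variable, so we state the algorithm for that case. For $t\neq0$ of either sign, let

$$\nabla_t f(x)=\frac{f(x+t)-f(x)}{t}.$$

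Throughout, $h>0$, $\bar\tau>0$, $\sigma,\beta\in(0,1)$, and $\bar\alpha=\beta^{\bar j}$ for an integer $\bar j\ge0$.

ALGORITHM 1.1. `projgrad`$(f,x,h,\bar\tau,\bar\alpha,\sigma)$

1. *Let $g=\nabla_hf(x)$. If $|g|\le\bar\tau h$, stop with success.*
2. *Find the first $\alpha$ among $1,\beta,\dots,\bar\alpha$ for which*

   $$f(x)-f(x-\alpha g)\ge\sigma\alpha g^2. \tag{1.1}$$

   *If there is none, stop with failure of the line search.*
3. *Replace $x$ by $x-\alpha g$ and return to step 1.*

The outer iteration, `imfilter`, calls `projgrad` at scales $h_1>\dots>h_m>0$, starting each call from the output of the previous one.

The model problem is

$$f(x)=Mx^2/2+\phi(x),\qquad M>0,\qquad |\phi(x)|\le\epsilon\ \text{ for all real }x. \tag{1.2}$$

No regularity of $\phi$ is assumed. Proposition 1.1 of [8] says that `projgrad` terminates with $x=O(h/M)$ when

$$h\ge\sqrt\epsilon,\qquad 1-2(2\sigma+M\bar\alpha)>0,\qquad \bar\tau>4+M. \tag{1.3}$$

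The idea of our proof is that a failed line search exhibits two difference quotients at $x$ that differ by a fixed fraction of $|g|$. Both approximate $Mx$, and this limits the size of $g$.

PROPOSITION 1.1. *Suppose that $f$ satisfies* (1.2) *and that $\gamma=1-\sigma-M\bar\alpha/2$ is positive. Put $E=Mh/2+2\epsilon/h$. From any initial iterate,* `projgrad` *stops after finitely many steps at a point $x$ with*

$$M|x|\le E+\max\left\{\bar\tau h,\ \frac1\gamma\left(E+\frac{2\epsilon}{\bar\alpha\bar\tau h}\right)\right\}. \tag{1.4}$$

*In particular, this holds under* (1.3), *and in that case*

$$|x|\le\left(\frac{3\bar\tau}{2}+\frac1{\bar\alpha}\right)\frac hM. \tag{1.5}$$

*Proof.* Each accepted step lowers $f$ by at least $\sigma\bar\alpha(\bar\tau h)^2$, and $f\ge-\epsilon$, so the iteration stops. Let $x$ be the final point and $g=\nabla_hf(x)$. Since $\nabla_tf(x)=Mx+Mt/2+\nabla_t\phi(x)$,

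$$|\nabla_tf(x)-Mx|\le \frac{M|t|}2+\frac{2\epsilon}{|t|}\qquad\text{for all }t\ne0. \tag{1.6}$$

Taking $t=h$ gives $M|x|\le E+|g|$, which proves (1.4) if $|g|\le\bar\tau h$.

If $|g|>\bar\tau h$, then the step $s=-\bar\alpha g$ was rejected. Dividing the failed test (1.1) by $\bar\alpha g^2$ gives $\nabla_sf(x)/g<\sigma$. Hence, by (1.6) at $t=h$ and at $t=s$,

$$(1-\sigma)|g|<|\nabla_hf(x)-\nabla_sf(x)|\le E+\frac{M\bar\alpha}{2}|g|+\frac{2\epsilon}{\bar\alpha\bar\tau h}. \tag{1.7}$$

Thus $\gamma|g|<E+2\epsilon/(\bar\alpha\bar\tau h)$, and (1.4) follows.

Under (1.3) we have $\gamma>3/4$, $E<\bar\tau h/2$, and $2\epsilon/(\bar\tau h)<h/2$. Substituting these in (1.4) gives (1.5). □

The constant in (1.5) depends only on $\bar\tau$ and $\bar\alpha$. The estimate $x=O(h/M)$ is therefore uniform over all initial iterates and all $M$, $h$, $\sigma$, and $\phi$ allowed by (1.2) and (1.3).

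The only earlier proof of this result that we know is the one in [8, (1.8)–(1.17)]. When the line search fails, that proof bounds $|x|$ from below, bounds $|g|$ on both sides in terms of $|x|$, and determines the sign of $xg$. It then expands the decrease in $f$ and resolves a quadratic inequality for $|x|$. Here the linear inequality (1.7) replaces all five steps. In particular, we never need $-g$ to point toward the origin, so (1.4) holds for every $\bar\tau>0$.

Later analyses of inexact line searches treat other algorithms. Those in [2], [3], and [4, § 3.10] allow bounded noise, but modify the Armijo test to tolerate it. The closest calculation we know is by Lapucci, Sciandrone, and Trasatti [10, Proposition 4.5(1)], for a proximal method without noise. It contains the case $\epsilon=0$ of our bound on $\gamma|g|$, and it could be adapted to $\epsilon>0$. That route bounds the gradient error, inserts it into a separate quadratic estimate of the decrease in $f$, and estimates the resulting cross term. Our saving over such an adaptation is smaller than our saving over [8]: the single estimate (1.6) serves both purposes, and no cross term appears.

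The ingredients of our proof are classical. Inequality (1.6) is the usual error bound for a noisy forward difference, and the termination argument is standard. Writing sufficient decrease as a ratio of slopes goes back to Goldstein [9], and Vavasis [11] discusses the Armijo test as a finite difference computation. The principle that an unsuccessful search certifies a small gradient appears in [8] and in the stencil failure estimate of Bortz and Kelley [6].

## 2. Applications.

In this section we show that the remaining quantitative conclusions of [8] for the model problem also follow, and that $\gamma>0$ is necessary. Nothing here is needed for Proposition 1.1.

### 2.1. Recovery of the Original Constants.

Assume (1.2) and (1.3), and set

$$D=M/2+2,\qquad C_1=\bar\tau-D,\qquad C_2=\frac{M/2+4}{1-2(2\sigma+M\bar\alpha)}=\frac{M/2+4}{4\gamma-3}.$$

Then $E\le Dh$, $\bar\tau>2D$, and $3/4<\gamma<1$. The proof in [8] arrives at the bounds

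$$M|x|\le(\bar\tau+D)h\qquad\text{and}\qquad M|x|\le C_2\max\{1,1/(\bar\alpha C_1)\}\,h \tag{2.1}$$

for success and failure, respectively. The first is immediate from $M|x|\le E+|g|$.

On failure, $|g|>\bar\tau h$ gives $E<D|g|/\bar\tau<|g|/2$. Multiplying (1.7) by $\bar\tau$ and using $\epsilon\le h^2$, we obtain $(\gamma\bar\tau-D)|g|<2h/\bar\alpha$. Moreover,

$$\gamma\bar\tau-D=(2\gamma-1)C_1+(1-\gamma)(\bar\tau-2D)\ge(4\gamma-3)C_1>0.$$

Therefore

$$M|x|\le2|g|<\frac{4h}{(4\gamma-3)\bar\alpha C_1}\le\frac{C_2h}{\bar\alpha C_1},$$

which implies the second bound in (2.1).

### 2.2. The Outer Iteration.

Assume (1.2) and $\gamma>0$. Proposition 1.1 applies at every scale, including scales below $\sqrt\epsilon$, so every call made by `imfilter` terminates. Applying (1.4) to the last call gives

$$x=O(h_m+\epsilon/h_m),$$

with a constant that depends only on $M$, $\sigma$, $\bar\alpha$, and $\bar\tau$. This is the estimate that [8] uses to conclude that restarts are unnecessary for the model problem.

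### 2.3. Necessity of the Line Search Condition.

Suppose that $\gamma\le0$. Take $\phi=0$ in (1.2) and any initial iterate $x>\bar\tau h/M$. Then $g=Mx+Mh/2>\bar\tau h$, and every trial value $\alpha\ge\bar\alpha$ satisfies

$$\frac{f(x)-f(x-\alpha g)}{\alpha g^2}=\frac{Mx}{g}-\frac{M\alpha}2<1-\frac{M\bar\alpha}2\le\sigma.$$

The line search therefore fails at the initial iterate, which can be arbitrarily large. Hence, for the class (1.2), the output of `projgrad` has a bound independent of the initial iterate if and only if $\sigma+M\bar\alpha/2<1$.

## REFERENCES

[1] L. Armijo, *Minimization of functions having Lipschitz continuous first partial derivatives*, Pacific J. Math., 16 (1966), pp. 1–3.

[2] A. S. Berahas, R. H. Byrd, and J. Nocedal, *Derivative-free optimization of noisy functions via quasi-Newton methods*, SIAM J. Optim., 29 (2019), pp. 965–993.

[3] A. S. Berahas, L. Cao, and K. Scheinberg, *Global convergence rate analysis of a generic line search algorithm with noise*, SIAM J. Optim., 31 (2021), pp. 1489–1518.

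[4] ———, *Stochastic and noisy oracles in smooth continuous optimization*, arXiv:2610.41086, 2026.

[5] D. P. Bertsekas, *On the Goldstein-Levitin-Polyak gradient projection method*, IEEE Trans. Autom. Control, 21 (1976), pp. 174–184.

[6] D. M. Bortz and C. T. Kelley, *The simplex gradient and noisy optimization problems*, in Computational Methods for Optimal Design and Control, Birkhäuser, Boston, 1998, pp. 77–90.

[7] P. Gilmore and C. T. Kelley, *An implicit filtering algorithm for optimization of functions with many local minima*, SIAM J. Optim., 5 (1995), pp. 269–285.

[8] P. Gilmore, C. T. Kelley, C. T. Miller, and G. A. Williams, *Implicit filtering and optimal design problems*, in Optimal Design and Control, Birkhäuser, Boston, 1995. Numbering refers to the version of June 23, 1994.

[9] A. A. Goldstein, *On steepest descent*, SIAM J. Control, 3 (1965), pp. 147–151.

[10] M. Lapucci, M. Sciandrone, and E. Trasatti, *A derivative-free proximal gradient method with adaptive finite-difference control*, arXiv:2612.05823, 2026.

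[11] S. Vavasis, *Some notes on applying computational divided differencing in optimization*, arXiv:1307.4097, 2013.
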